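# The Price of Determinism for Groupwise Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Arunachaleswaran, Kannan, Roth and Ziani showed that any online learner can be turned into one that has low regret on each of $K$ overlapping groups, at an extra cost of $O(\sqrt{T\log K})$. Their reduction follows a randomly drawn learner in every round. We show that this randomness cannot be removed, and we determine what removing it costs.

We construct a problem with an efficient deterministic learner whose external regret is at most $1$. On this problem, with only $O(\log T)$ groups, every deterministic algorithm has regret $\Omega(T)$ on some group. Against an adaptive adversary, vanishing groupwise regret requires $\Omega(T)$ random bits.

More generally, for every family of groups closed under complements, we characterize the best deterministic guarantee up to a factor $O(\log K)$. For learners with regret $\sqrt T$ it is $\max_\varepsilon\min\{\varepsilon T,\sqrt{N(\varepsilon)T}\}$, where $N(\varepsilon)$ is a packing number of the membership profiles. The upper bound comes from a new oracle-efficient reduction. As consequences, running one learner per intersection is optimal for binary attributes, and thresholds on $d$ ordered attributes have rate $T^{(d+1)/(d+2)}$. Deterministic strongly adaptive learning is impossible in general.

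## 1 Introduction

Suppose that an agency scores applicants one at a time, and that its decisions must be reproducible: an auditor who replays the record has to obtain the same scores. The agency already has a deterministic learner that does nearly as well as the best model in a class $H$. It now wants that guarantee on each of several overlapping demographic groups, compared with the best model for that group.

Acharya et al. [1] give a general method. They train one copy of the learner per group, and a sleeping-experts algorithm draws the copy that makes the prediction. This works for every online learning problem and adds $O(\sqrt{T\log K})$ regret, but the draw makes it randomized. The general deterministic alternative is to train one copy per intersection of groups, as Blum and Lykouris [5] do. Its regret grows exponentially with the number of groups. Can one reduction be both deterministic and free of this exponential cost?

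It cannot, even with unlimited computation and full knowledge of the problem.

**Theorem 1 (Informal).** *There is an online learning problem with an efficient deterministic learner of external regret at most $1$, on which every deterministic algorithm has regret $\Omega(T)$ on one of $O(\log T)$ groups.*

Our second result identifies the exact obstacle. The *profile* of an individual is the set of groups that contain them. Let $N(\varepsilon)$ be the largest number of profiles that pairwise differ on an $\varepsilon$ fraction of the groups, under some weighting of the groups.

**Theorem 2 (Informal).** *Fix a family of $K$ groups closed under complements. Over problems with a deterministic learner of regret $\alpha(\cdot)$, the optimal deterministic groupwise regret is, up to a factor $O(\log K)$,*
$$\max_{\varepsilon}\ \min\Big\{\varepsilon T,\ N(\varepsilon)\,\alpha\big(T/N(\varepsilon)\big)\Big\}.$$
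*It is attained by clustering the individuals online and running one learner per cluster.*

In the worst case, then, a deterministic algorithm can do essentially nothing with overlapping groups except partition the population. The table shows the resulting rates for a learner with regret $\sqrt T$.

| Groups | Randomized [1] | Deterministic (this paper) |
|---|---|---|
| $d$ binary attributes, $T\ge d^22^d$ | $O(\sqrt{T\log 2d})$ | $\Theta(\sqrt{2^dT})$ |
| $\lceil 6\log_2T\rceil$ binary attributes | $O(\sqrt{T\log\log T})$ | $\Theta(T)$ |
| Thresholds on $d$ attributes with $T$ levels, $d$ fixed | $O(\sqrt{T\log T})$ | $\tilde\Theta(T^{(d+1)/(d+2)})$ |

The hard problem is built for the purpose. Its loss is not convex, and its learner is improper, meaning that it makes predictions that no model in $H$ makes. The model of [1] allows both features. Proposition 6 shows that both are necessary. In particular, our lower bound limits the general theorem of [1] and does not apply to its linear regression instance.

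### 1.1 Related Work

Blum and Lykouris [5] introduced groupwise regret, building on sleeping experts and time selection functions [6]. The reduction of [1] avoids enumerating $H$. Under assumptions on the contexts, later work also avoids enumerating the groups [13, 16]. These online algorithms are randomized. We know of no earlier lower bound that separates deterministic groupwise regret from deterministic external regret.

It is classical that some problems have no deterministic no-regret learner at all [11]. Raman, Subedi and Tewari [17] show that this can happen even for realizable data. Here a deterministic learner exists, and the groups alone create the need for randomness. The closest result in spirit is that of Larsen, Montasser and Zhivotovskiy [15], who show that derandomizing multi-distribution learning is computationally hard. Their setting is batch learning, and our obstacle is information-theoretic.

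Two recent papers prove other separations caused by groups. Bergam, Deng and Hsu [2] show that the price of multi-group transductive learning can be linear in the number of groups. In their setting, determinism changes the price by a factor of at most two. Collina, Lu, Noarov and Roth [10] separate online multicalibration from marginal calibration.

Our algorithm combines two known ideas. Hazan and Megiddo [14] build a net online in a fixed metric and run one learner per net point. Chazelle and Welzl [9] reweight sets to obtain structures that every set crosses rarely. We use reweighting to change the metric as individuals arrive. Proposition 6 uses the necessity argument from Blackwell's approachability theorem [3]. The bound on random bits uses seed elimination, as in repeated games with limited randomness [7].

## 2 Model

A *problem* consists of a context set $X$, a prediction set $\mathcal A$, an outcome set $\mathcal Y$, a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$, and a benchmark class $H$ of maps from $X$ to $\mathcal A$.

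A *family of groups* is a finite set $G$ of size $K\ge2$, together with a nonempty collection of subsets of $G$ called *profiles*. It is *closed under complements* if the groups come in pairs $\{g,\bar g\}$ and each profile contains exactly one member of each pair.

In each round $t=1,\dots,T$:

1. The adversary reveals a context $x_t$ and a profile $S_t$.
2. The algorithm predicts $a_t\in\mathcal A$.
3. The outcome $y_t\in\mathcal Y$ is revealed, and the algorithm suffers $\ell(a_t,y_t)$.

The regret on group $g$ is
$$R_g=\sum_{t:\,g\in S_t}\ell(a_t,y_t)-\inf_{f\in H}\sum_{t:\,g\in S_t}\ell(f(x_t),y_t).$$

An adaptive adversary chooses $y_t$ knowing the earlier predictions but not the current one. A deterministic algorithm can be simulated. Against such an algorithm, $y_t$ may therefore depend on $a_t$, and the whole sequence can still be fixed in advance.

**External regret.** A *rate* is a concave nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(u)=u$ on $[0,1]$. Examples are the constant rate $\min\{u,1\}$ and the square-root rate $\min\{u,\sqrt u\}$. A deterministic learner *has rate $\alpha$* if, for every $m$, its regret to $H$ on every sequence of $m$ rounds is at most $\alpha(m)$. By concavity, $\alpha(u)/u$ is nonincreasing. Hence $M\alpha(T/M)$ is nondecreasing in $M$, and it equals $T$ when $M\ge T$.

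The following is the fixed-horizon form of the reduction in [1]. Appendix D recalls the proof, which allows improper learners.

**Fact 1.** *If a problem has a deterministic learner of rate $\alpha$, then a randomized algorithm achieves $\mathbb E R_g\le\alpha(T)+2\sqrt{T\ln K}$ for all $g$, against every adaptive adversary.*

**Packing profiles.** For $0<\varepsilon\le1$, let $N(\varepsilon)$ be the largest $N$ for which there are profiles $S_1,\dots,S_N$ and a probability distribution $\mu$ on $G$ with
$$\mu(S_i\triangle S_j)\ge\varepsilon\qquad\text{for all } i\ne j.$$
Define
$$V=\max_{0<\varepsilon\le1}\ \min\Big\{\varepsilon T,\ N(\varepsilon)\,\alpha\big(T/N(\varepsilon)\big)\Big\}.$$
The maximum is attained because there are finitely many profiles and the simplex is compact. Taking $\varepsilon=1$ gives $V\ge\alpha(T)\ge1$.

## 3 A Lower Bound via Routing

We build a problem in which the useful predictions amount to routing the current individual to a profile. Routing to the individual's own profile costs a small fee. Routing to another profile earns a small rebate, but sacrifices the groups that the two profiles do not share.

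**One block.** Fix sets $S_1,\dots,S_N\subseteq[K]$, an integer $n\ge1$, and a fee $\rho\in(0,\frac12]$.

- Contexts are pairs $x=(i,s)\in[N]\times[n]$.
- Outcomes are triples $(x,k,r)$, where $x$ is a context, $k\in[N]$, and $r\in\{0,1\}$.
- Predictions are $\mathsf{route}(x,j,b)$ with $j\in[N]$, and $\mathsf{claim}(x,g,b)$ with $g\in[K]$. In both, $x$ is a context and $b\in\{0,1\}$.

We call the first coordinate of a prediction or outcome its *tag*, and we call $6\ell$ the *cost*. If the tags of the prediction and the outcome differ, the cost is $0$. If both tags equal $x=(i,s)$, the cost against $(x,k,r)$ is as follows.

| Prediction | $r=b$ | $r\ne b$ |
|---|---|---|
| $\mathsf{route}(x,i,b)$ | $0$ | $1+\mathbf 1[k=i]+\rho$ |
| $\mathsf{route}(x,j,b)$, $j\ne i$ | $0$ | $1+\mathbf 1[k=j]-\rho$ |
| $\mathsf{claim}(x,g,b)$ | $1+c(g,i,k)$ | $6$ |

Here
$$c(g,i,k)=\begin{cases}0&\text{if } g\in S_i\setminus S_k,\\ 1&\text{if } g\in S_i\cap S_k,\\ 2&\text{if } g\notin S_i.\end{cases}$$
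The benchmark class contains the model $f_{g,\varphi}(x)=\mathsf{claim}(x,g,\varphi(x))$ for each $g\in[K]$ and each $\varphi:[N]\times[n]\to\{0,1\}$.

The tags only serve to make the loss a function of the prediction and the outcome. The bit $r$ makes each context useful to the adversary only once. At a first visit, some benchmark model has the right bit and a deterministic algorithm does not. Later visits favor the algorithm.

External regret is easy because $f_{g,\varphi}$ also pays on rounds whose set $S_i$ does not contain $g$. While the learner pays fees at $S_i$, the groups outside $S_i$ fall behind. The adversary must give back the fees before one of those groups can lead again. The following learner exploits this.

> **Algorithm 1: The anchor learner**
>
> Keep a score $\sigma(g)$ for each $g\in[K]$, initially $0$. A *leader* is a group of minimum score. Also keep an anchor $j\in[N]$, initially undefined, and a table of the last bit seen at each context. On context $x=(i,s)$:
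>
> 1. **Repeat visit.** If the table has a bit $b$ for $x$, predict $\mathsf{route}(x,i,b)$.
> 2. **First visit.** Otherwise, if the anchor is undefined or some leader lies outside $S_j$, *reset* the anchor to $j=i$. Predict $\mathsf{route}(x,j,0)$.
> 3. **Update.** Observe $(x',k,r)$. If $x'\ne x$, restore the state from before this round. Otherwise store $r$ for $x$ and, on a first visit, add $c(g,i,k)$ to every $\sigma(g)$.

Each round takes $O(K)$ operations and one table access.

**Lemma 1.** *On every sequence of $m$ rounds, Algorithm 1 has external regret at most $\rho\min\{m,n\}/6$.*

A group's benchmark is charged only on that group's rounds, so this mechanism does not help with groupwise regret. Every prediction has a damaging reply.

**Lemma 2.** *For every context $x=(i,s)$ and every prediction $a$, there are an outcome $y$, with bit $r$, and an index $j\in[N]$ such that for all $g\in S_i$,*
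$$6\big[\ell(a,y)-\ell(\mathsf{claim}(x,g,r),y)\big]\ \ge\ \begin{cases}\rho&\text{if } j=i,\\ \mathbf 1[g\notin S_j]-\rho&\text{if } j\ne i.\end{cases}$$

Joining the blocks gives a single problem that is hard for all families and all horizons.

**Theorem 3.** *For every rate $\alpha$ there is a problem $\mathcal P_\alpha$ with a deterministic learner of rate $\alpha$ and the following property. Fix any family closed under complements and any horizon $T$.*

1. *For every deterministic algorithm, some sequence has $\max_gR_g\ge V/24$.*
2. *For every algorithm that uses at most $B$ random bits in total, some adaptive adversary forces $\max_g\mathbb ER_g\ge V/24-B$.*

The proofs are in Appendix B.

## 4 Deterministic Regret Minimization via Partitioning

The matching algorithm assigns each round to one *cell*. Each cell has a prototype profile and its own copy of the learner. Groups that have often been misrepresented by a prototype receive more weight in later assignments.

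> **Algorithm 2: Online partitioning**
>
> **Parameters:** horizon $T$ and radius $\varepsilon\in(0,1]$. Set $\eta=\min\{1,\ln K/(\varepsilon T)\}$, and set $w_g=1$ for all $g$. For $t=1,\dots,T$:
>
> 1. **Assignment.** Let $\mu$ be $w$ normalized to sum to one. Choose the first cell whose prototype $Q$ satisfies $\mu(S_t\triangle Q)<2\varepsilon$. If there is none, open a cell with prototype $Q=S_t$ and a new copy of the learner.
> 2. **Prediction.** Output the prediction of that cell's learner on $x_t$.
> 3. **Update.** Give $y_t$ to that learner only. Multiply $w_g$ by $1+\eta$ for each $g\in S_t\triangle Q$.

**Theorem 4.** *Suppose that the learner is deterministic and has rate $\alpha$. For every family of groups, Algorithm 2 opens at most $M=3N(\varepsilon)\log_2K$ cells, and on every sequence*
$$\max_gR_g\le5\max\{\varepsilon T,\ln K\}+M\alpha(T/M).$$
*Each round uses one prediction and one update of the learner, and $O(KM)$ further operations.*

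Theorems 3 and 4 together give the main result.

**Theorem 5.** *Fix a rate $\alpha$ and a family closed under complements. In the worst case over problems with a deterministic learner of rate $\alpha$, the optimal deterministic value of $\max_gR_g$ lies between $V/24$ and $13V\log_2K$. For the square-root rate, the upper bound is $O(V\sqrt{\log K})$.*

The proofs are in Appendix C. We leave the exact logarithmic factor open.

**Families without complements.** Suppose that the complement of each group is a disjoint union of at most $q$ groups. Regret on a disjoint union is at most the sum of the regrets on its parts, and adding complements does not change $N(\varepsilon)$. So the lower bound holds with $V/(24q)$ in place of $V/24$. This covers groups defined by categorical attributes, such as those in the experiments of [1].

**When the randomness can be removed.** The next result shows that every hard example must be nonconvex and improper. It makes no claim about running time. Its proof is in Appendix D.

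**Proposition 6.** *Suppose that a problem has a deterministic learner of rate $\alpha$, and that one of the following holds:*

1. *$\mathcal A$ is convex and $\ell$ is convex in the prediction.*
2. *$\alpha(u)=o(u)$, and the learner always predicts $f(x_t)$ for some $f\in H$, which may vary with $t$.*

*Then some deterministic algorithm has $\max_gR_g\le\alpha(T)+2\sqrt{T\ln K}+1$.*

## 5 Applications of the Characterization

The proofs for this section are in Appendix E.

### 5.1 Binary Attributes

Suppose that individuals have $d$ binary attributes, with one group for each value of each attribute. There are $2d$ groups and $2^d$ profiles. One learner per profile gives regret at most $2^d\alpha(T/2^d)$. This is $o(T)$ when $2^d=o(T)$ and $\alpha(u)=o(u)$. Neither the bound nor the threshold $d\approx\log_2T$ can be substantially improved.

**Corollary 1.** *The following hold on $\mathcal P_\alpha$.*

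1. *If $d\ge6\log_2T$, every deterministic algorithm has regret at least $T/96$ on some group of some sequence. With $B$ random bits, the expected regret against an adaptive adversary is at least $T/96-B$. This holds for every rate, including the constant rate.*
2. *For each $\delta>0$ there is $c_\delta>0$ such that the optimal deterministic groupwise regret is at least $c_\delta T$ whenever $d\ge(1+\delta)\log_2T$.*
3. *For the square-root rate and $T\ge d^22^d$, the optimal deterministic groupwise regret lies between $\sqrt{2^dT}/24$ and $\sqrt{2^dT}$.*

The algorithm of [1] uses fresh randomness in every round. Part 1 shows that a linear supply of random bits is necessary in general.

### 5.2 Ordered Attributes

Now suppose that there are $d$ attributes $z_1,\dots,z_d$ with values in $[L]$, such as age and income. The groups are $\{z_a\le\theta\}$ and $\{z_a>\theta\}$, for $a\in[d]$ and $\theta\in[L-1]$.

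**Corollary 2.** *For the square-root rate, $T\ge2$ and $L\ge T^{1/(d+2)}$,*
$$\tfrac1d\,T^{\frac{d+1}{d+2}}\le V\le2\,T^{\frac{d+1}{d+2}}.$$

A single ordered attribute already raises the rate from $\sqrt T$ to $T^{2/3}$.

### 5.3 Small Groups and Time Intervals

The bounds of [1] depend on the size of the group rather than on $T$. Similarly, the randomized reduction of Daniely, Gonen and Shalev-Shwartz [12] is *strongly adaptive*: up to logarithmic factors, it has square-root regret on every time interval. Neither guarantee has a general deterministic counterpart.

**Corollary 3.** *Let $T=Nn$, and split the rounds into $N$ consecutive intervals of length $n$. On $\mathcal P_\alpha$, every deterministic algorithm has a sequence on which either its overall regret is at least $N\alpha(n)/24$, or its regret on one of the intervals is at least $n/48$.*

For the square-root rate, an algorithm with overall regret $\sqrt T\operatorname{polylog}T$ must therefore have linear regret on an interval of length $T/\operatorname{polylog}T$. Up to a constant factor, Corollary 3 is matched by restarting the learner every $n$ rounds.

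## References

[1] K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth, J. Ziani. Oracle efficient algorithms for groupwise regret. arXiv:2310.04652, 2023.

[2] N. Bergam, S. Deng, D. Hsu. The price of multi-group transductive learning. arXiv:2606.04423, 2026.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[4] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[5] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. arXiv:1909.08375, 2019.

[6] A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.

[7] M. Budinich, L. Fortnow. Repeated matching pennies with limited randomness. *EC*, 2011.

[8] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[9] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

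[10] N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

[11] T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[12] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. arXiv:1502.07073, 2015.

[13] S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287, 2024.

[14] E. Hazan, N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.

[15] K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.

[16] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

[17] V. Raman, U. Subedi, A. Tewari. Online learning with set-valued feedback. arXiv:2306.06247, 2023.

## Appendix A: Organization

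Appendix B proves the lower bound, and Appendix C proves the upper bound. Appendix D proves Fact 1 and Proposition 6. Appendix E proves the corollaries.

## Appendix B: Proof of Theorem 3

### B.1 Proof of Lemma 1

If an outcome's tag differs from the context, the round costs nothing to the learner or to any model, and the state does not change. We delete these rounds and assume that at least one round remains.

Consider the first visits. Call one *own* if the anchor used for the prediction equals $i$, and *borrowed* otherwise. Call it *caught* if the outcome's index $k$ equals that anchor. Let $P$, $Q$ and $Z$ count the own, borrowed and caught visits so far, and let $\sigma_{\min}=\min_g\sigma(g)$.

**Step 1: $\sigma_{\min}-Z$ never decreases.** Scores never decrease, so it suffices to consider a caught visit.

If the visit is own, then $k=i$, and every score increases by at least $1$.

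If it is borrowed, then no reset occurred in this round. All leaders therefore lie in $S_j=S_k$, and each of their scores increases by at least $1$. Scores are integers, so the other groups already had score at least $\sigma_{\min}+1$.

In both cases $\sigma_{\min}$ increases by at least $1$. In particular, $\sigma_{\min}-Z\ge0$ at all times.

**Step 2: at each reset, $\sigma_{\min}\ge2P$.** Here both quantities are measured before the round's update. We maintain the invariant that every group outside the anchor's set has score at least $2P$.

An own visit increases $P$ by $1$ and adds $2$ to the score of each such group. A borrowed visit leaves $P$ unchanged. At the first reset, $P=0$. At a later reset, some leader lies outside the old anchor's set, so $\sigma_{\min}\ge2P$. Thus at every reset all groups have score at least $2P$, and the invariant holds for the new anchor.

**Step 3: cost of first visits.** Use primes for the values at the last reset, before that round's update. By Step 2 and $Z'\le P'+Q'$,
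$$\sigma'_{\min}-Z'\ge P'-Q'.$$
The left side is nonnegative and $\rho\le1$, so it is also at least $\rho(P'-Q')$.

From the last reset onward, the anchor is a fixed index $j$. Each own visit in this period is the first visit to a context $(j,s)$. Hence $P-P'\le\min\{m,n\}$ at the end of the sequence. Using Step 1 and $Q\ge Q'$,
$$\sigma_{\min}-Z\ \ge\ \rho(P'-Q')\ \ge\ \rho(P-Q)-\rho\min\{m,n\}.$$
Let $F=P+Q$ be the number of first visits. The learner's total cost on them is at most
$$F+Z+\rho(P-Q)\ \le\ F+\sigma_{\min}+\rho\min\{m,n\}.\tag{1}$$

**Step 4: repeat visits.** Fix a visited context $x=(i,s)$. Let $r_1,r_2,\dots$ be the bits observed there, and let $A_x$ be the number of times consecutive bits differ. The learner guesses the previous bit, and a wrong guess costs at most $2+\rho\le3$. Its repeat visits to $x$ therefore cost at most $3A_x$.

Fix a model $f_{g,\varphi}$, and let $c_x\le2$ be the amount added to $\sigma(g)$ at the first visit to $x$. We claim that the model's total cost at $x$ is at least $1+c_x+3A_x$.

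- If $\varphi(x)=r_1$, the first visit costs $1+c_x$. At least $A_x/2$ later visits have the other bit, and each costs $6$.
- If $\varphi(x)\ne r_1$, at least $(A_x+1)/2$ visits have bit $r_1$. They cost at least $3A_x+3\ge1+c_x+3A_x$ in total.

Summing over $x$, the model costs at least $F+\sigma(g)+3\sum_xA_x$. By (1), the learner costs at most
$$F+\sigma_{\min}+\rho\min\{m,n\}+3\sum_xA_x.$$
Subtracting and dividing by $6$ proves the lemma. ∎

### B.2 Proof of Lemma 2

Suppose that $a=\mathsf{route}(x,j,b)$. Take $y=(x,j,1-b)$. The cost of $a$ is $2+\rho$ if $j=i$, and $2-\rho$ otherwise. For $g\in S_i$, the prediction $\mathsf{claim}(x,g,1-b)$ costs $1+\mathbf 1[g\in S_j]$. The difference is exactly the stated bound.

In the remaining cases we take $j=i$ and show that the difference is at least $1$.

If $a=\mathsf{claim}(x,g',b)$, take $y=(x,i,1-b)$. Then $a$ costs $6$, and the comparison prediction costs $2$.

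If $a$ has a tag $x'\ne x$, take an outcome with tag $x'$ and the bit opposite to that of $a$. If $a$ is a route, let $k$ be its index. Then $a$ costs at least $2-\rho\ge1$, and the comparison prediction costs $0$ because its tag is $x$. ∎

### B.3 The problem $\mathcal P_\alpha$

Take the disjoint union of all blocks whose parameters satisfy $\rho\le\alpha(n)/n$. Mismatched tags still cost $0$. For each context $x$, add a prediction $(x,\bot)$ that costs $6$ against every outcome with tag $x$. Extend each model of a block by letting it predict $(x,\bot)$ on the contexts of all other blocks.

The learner runs a separate copy of Algorithm 1 for each block. Fix a model and a sequence of $m$ rounds. On a round outside the model's block, either both pay $0$, or the learner pays at most $3$ and the model pays $6$. By Lemma 1, the regret on the remaining rounds is at most
$$\frac{\alpha(n)}{n}\min\{m,n\}\le\alpha(m).$$
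The inequality follows from concavity when $m\le n$, and from monotonicity when $m>n$. So the learner has rate $\alpha$.

Lemma 2 remains true in $\mathcal P_\alpha$. A route or claim from another block has a wrong tag, and that case was treated above. For $(x',\bot)$, take $j=i$ and any outcome with tag $x'$. The prediction costs $6$, and the comparison prediction costs at most $2$.

### B.4 The lower bound

Choose $\varepsilon$ attaining $V$. Let $N=N(\varepsilon)$, with profiles $S_1,\dots,S_N$ and distribution $\mu$ as in its definition. Identify $G$ with $[K]$.

Replace $\mu(g)$ by $(\mu(g)+\mu(\bar g))/2$. This preserves all distances, since $g\in S_i\triangle S_j$ exactly when $\bar g\in S_i\triangle S_j$. Complementation exchanges $S_i\setminus S_j$ with $S_j\setminus S_i$, so now
$$\mu(S_i)=\tfrac12,\qquad\mu(S_i\setminus S_j)\ge\tfrac\varepsilon2\quad(i\ne j).$$

Use the block with these sets and with
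$$n=\lceil T/N\rceil,\qquad\rho=\min\{\varepsilon/2,\ \alpha(n)/n\}.$$
The adversary presents $T$ distinct contexts of this block, giving the context $(i,s)$ the profile $S_i$. Let $r_t$ be the bit of the outcome in round $t$. Since the contexts are distinct, there is a function $\varphi$ with $\varphi(x_t)=r_t$ for all $t$. Comparing with $f_{g,\varphi}$ on group $g$ gives
$$\sum_g\mu(g)R_g\ge\sum_{t=1}^TD_t,\qquad D_t=\sum_{g:\ g\text{ is active at }t}\mu(g)\big[\ell(a_t,y_t)-\ell(\mathsf{claim}(x_t,g,r_t),y_t)\big].$$

**Deterministic algorithms.** The adversary answers each prediction as in Lemma 2. If $j=i$, then $6D_t\ge\rho/2$. If $j\ne i$, then $6D_t\ge\varepsilon/2-\rho/2\ge\rho/2$. Hence $\max_gR_g\ge\rho T/12$.

It remains to check that $\rho T\ge V/2$. First, $\varepsilon T/2\ge V/2$. Second, if $T\ge N$, then $T/N\le n\le2T/N$, so
$$T\alpha(n)/n\ge N\alpha(T/N)/2\ge V/2.$$
If $T<N$, then $n=1$ and $T\alpha(n)/n=T\ge V$. This proves part 1.

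**Algorithms with $B$ random bits.** The adversary keeps the set of seeds consistent with the predictions seen so far. In each round it finds a most common next prediction among these seeds, and answers that prediction as in Lemma 2.

Whenever the actual prediction is different, at most half of the seeds survive. The true seed always survives, so this happens at most $B$ times. In those rounds $D_t\ge-1/2$, and in all others $D_t\ge\rho/12$. Since $\rho/12+1/2\le1$, every seed gives
$$\sum_g\mu(g)R_g\ge\rho T/12-B\ge V/24-B.$$
Taking expectations proves part 2. ∎

## Appendix C: Proofs of Theorems 4 and 5

**Mismatches.** Let $W=\sum_gw_g$. In a round with chosen prototype $Q$, the total $W$ is multiplied by $1+\eta\mu(S_t\triangle Q)\le1+2\eta\varepsilon$. Since $\eta\varepsilon T\le\ln K$, at all times
$$K\le W\le Ke^{2\eta\varepsilon T}\le K^3.$$
Let $m_g$ be the number of rounds with $g\in S_t\triangle Q$. Then $(1+\eta)^{m_g}\le K^3$. Using $\ln(1+\eta)\ge\eta\ln2$,
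$$m_g\le\frac{3\ln K}{\eta\ln2}\le5\max\{\varepsilon T,\ln K\}.$$

**Number of cells.** Divide the rounds into epochs according to the value of $\lfloor\log_2(W/K)\rfloor$ at the start of the round. There are at most $2\log_2K+1\le3\log_2K$ epochs.

Fix an epoch. Let $w^*$ be the weights at the start of its last round, and let $W^*$ be their sum. Take two prototypes $Q,Q'$ opened in this epoch, the later one in a round with weights $w$ and total $W$. The assignment rule gives $w(Q\triangle Q')\ge2\varepsilon W$. Weights never decrease and $W^*<2W$, so
$$w^*(Q\triangle Q')\ge2\varepsilon W>\varepsilon W^*.$$
The prototypes of the epoch are thus pairwise $\varepsilon$-separated under the single distribution $w^*/W^*$. There are at most $N(\varepsilon)$ of them, so at most $M$ cells are opened overall.

**Regret.** Fix $g$ and $f\in H$. Let $J$ be the set of rounds assigned to cells whose prototype contains $g$. This set differs from $\{t:g\in S_t\}$ in exactly $m_g$ rounds, and each round's regret to $f$ lies in $[-1,1]$.

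Let the cells have sizes $n_1,\dots,n_C$, where $C\le M$. The learner of cell $c$ has regret at most $\alpha(n_c)$ to $f$ on that cell. Since $J$ is a union of cells, the regret to $f$ on group $g$ is at most
$$m_g+\sum_{c=1}^C\alpha(n_c)\ \le\ m_g+C\alpha(T/C)\ \le\ m_g+M\alpha(T/M).$$
The running time is immediate from the description of the algorithm. This proves Theorem 4. ∎

**Proof of Theorem 5.** The lower bound is Theorem 3. If $2V>T$, the upper bound follows from $R_g\le T$.

Otherwise run Algorithm 2 with $\varepsilon=2V/T$, and write $N=N(\varepsilon)$. Since $\varepsilon T>V$, the definition of $V$ forces $N\alpha(T/N)\le V$. As $\alpha$ is nondecreasing,
$$M\alpha(T/M)\le3\log_2K\cdot N\alpha(T/N)\le3V\log_2K.$$
Since $V\ge1$, we also have $5\max\{2V,\ln K\}\le10V\log_2K$. Adding the two bounds gives $13V\log_2K$.

For the square-root rate,
$$M\alpha(T/M)=\min\{T,\sqrt{MT}\}\le V\sqrt{3\log_2K}.$$
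Regret is at most $T$, so the term $5\ln K$ may be replaced by $\min\{T,5\ln K\}\le\sqrt{5T\ln K}$. This is at most $V\sqrt{5\ln K}$, because $V\ge\sqrt T$. ∎

## Appendix D: Proofs of Fact 1 and Proposition 6

**Fact 1.** We use the standard sleeping-experts argument [6], with the update of [8]. Run one copy of the learner on each group's rounds, and let $a_t^g$ be its prediction.

Set $\eta=\sqrt{\ln K/T}$. If $\eta>1/2$, the claimed bound exceeds $T$, so assume $\eta\le1/2$. Start with $w_g=1$. In round $t$, let $p_t$ be proportional to $w$ on $S_t$, and define
$$\bar\ell_t=\sum_{g\in S_t}p_t(g)\,\ell(a^g_t,y_t).$$
For each $g\in S_t$, multiply $w_g$ by $1+\eta(\bar\ell_t-\ell(a_t^g,y_t))$. Rounds with $S_t=\emptyset$ can be ignored.

The total weight stays equal to $K$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\sum_{t:\,g\in S_t}\big(\bar\ell_t-\ell(a_t^g,y_t)\big)\le\frac{\ln K}{\eta}+\eta T=2\sqrt{T\ln K}.\tag{2}$$
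Predicting $a_t^g$ with probability $p_t(g)$ gives conditional expected loss $\bar\ell_t$. Adding the learner's guarantee to (2) proves the fact. ∎

**Proposition 6.** By (2), it suffices to find in each round a single prediction $a$ such that
$$\ell(a,y)\le\sum_{g\in S_t}p_t(g)\,\ell(a_t^g,y)+\frac1T\qquad\text{for all }y\in\mathcal Y.\tag{3}$$
In case 1, the weighted average of the predictions $a_t^g$ satisfies (3).

In case 2, write $a_t^g=f_g(x_t)$ with $f_g\in H$, and suppose that no prediction satisfies (3). Show the context $x_t$ to a new copy of the learner $m$ times. Each time, answer with an outcome that violates (3) for its prediction. Its loss exceeds the $p_t$-average loss of the models $f_g$ by more than $m/T$. Its regret therefore exceeds $m/T$, which contradicts $\alpha(m)=o(m)$ for large $m$. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** Under the uniform distribution on groups, the distance between two profiles is the fraction of attributes on which they differ. Let $h_2$ be the binary entropy function. The Gilbert–Varshamov bound [4] says that, for $0<\varepsilon\le1/2$, the cube $\{0,1\}^d$ contains at least $2^{(1-h_2(\varepsilon))d}$ points at pairwise Hamming distance at least $\varepsilon d$. Hence $N(\varepsilon)\ge2^{(1-h_2(\varepsilon))d}$. Whenever $N(\varepsilon)\ge T$, we have $V\ge\varepsilon T$.

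For part 1, take $\varepsilon=1/4$, for which $1-h_2(\varepsilon)>1/6$. For part 2, take $\varepsilon>0$ small enough that $(1-h_2(\varepsilon))(1+\delta)\ge1$. Both parts then follow from Theorem 3.

For part 3, we have $N(1/d)=2^d$ and $T/d\ge\sqrt{2^dT}$, so $V\ge\sqrt{2^dT}$. One learner per profile gives the upper bound. ∎

**Corollary 2.** Let $\tau=T^{1/(d+2)}$ and $q=\lceil\tau\rceil$, so that $2\le q\le L$. Consider the $q^d$ profiles whose attributes all lie in $[q]$. Let $\mu$ be uniform on the $d(q-1)$ groups $\{z_a\le\theta\}$ with $\theta<q$. These profiles are pairwise at distance at least $1/(d\tau)$. Hence
$$V\ge\min\Big\{\frac{T}{d\tau},\ \sqrt{\tau^dT}\Big\}=\frac{\tau^{d+1}}d.$$

For the upper bound, fix any $\mu$. Let $\mu_a$ be the total mass of the groups defined by attribute $a$. Let $F_a(z)\in[0,\mu_a]$ be the mass of those among them whose threshold satisfies $\theta<z_a$. The distance between the profiles of $z$ and $z'$ is $\sum_a|F_a(z)-F_a(z')|$.

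Two profiles with the same values $\lfloor dF_a/\varepsilon\rfloor$ for all $a$ are at distance less than $\varepsilon$. By the AM–GM inequality and $\sum_a\mu_a=1$, an $\varepsilon$-separated collection has size at most
$$\prod_a\Big(1+\frac{d\mu_a}{\varepsilon}\Big)\le\Big(1+\frac1\varepsilon\Big)^d\le\Big(\frac2\varepsilon\Big)^d.$$
If $\varepsilon\le2/\tau$, then $\varepsilon T\le2\tau^{d+1}$. Otherwise $\sqrt{N(\varepsilon)T}\le\tau^{d+1}$. So $V\le2\tau^{d+1}$. ∎

**Corollary 3.** Let group $0$ contain all rounds, and let group $i\in[N]$ be the $i$th interval. Use the block of $\mathcal P_\alpha$ with sets $S_i=\{0,i\}$, after relabeling the groups, and with fee $\rho=\alpha(n)/(2n)\le1/2$. Present the contexts $(i,s)$ in lexicographic order, and answer each prediction as in Lemma 2.

Let $q$ be the number of rounds in which that lemma gives $j\ne i$. Choose $\varphi$ to match the observed bits, and compare group $g$ with $f_{g,\varphi}$. This gives
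$$R_0\ge\frac{\rho(T-2q)}6,\qquad\sum_{i=1}^NR_i\ge\frac{(1-\rho)q}6\ge\frac q{12}.$$
If $q\le T/4$, then $R_0\ge\rho T/12=N\alpha(n)/24$. Otherwise $\sum_iR_i\ge T/48$, so some interval has $R_i\ge n/48$. ∎
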